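# An exact integrate-and-fire realisation of the firing statistics of bistable homoclinic neurons

Claude

*Autonomous unpublished manuscript*

**Abstract:** The interspike intervals (ISIs) of a bistable homoclinic neuron have been approximated by a mixture of an inverse Gaussian density and its convolution with an exponential. This study asks which neurons have exactly this density, and whether they must be bistable. The setting is the one-dimensional integrate-and-fire model with additive white noise. Among all drifts that are monotone at sufficiently hyperpolarised voltages, the mixture is realised if and only if one explicit inequality holds. The realisation is then unique and is obtained in closed form. It is bistable whenever the escape time and the splitting probability satisfy explicit bounds. Without the monotonicity assumption, the same density is also produced by neurons that have no limit cycle. The resting state, in contrast, can be detected without this assumption. If the ISI skewness is less than 9/5 times the coefficient of variation, the potential must have a well, and 9/5 is optimal. Three ISI moments bound the depth of the well from below, with an optimal logarithmic dependence.

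## I. Introduction

Spike times are often the only part of a neuron's dynamics that can be observed. Interval histograms are therefore compared with the densities expected from candidate mechanisms, such as the inverse Gaussian for tonic firing [1] and the exponential for escape from rest [2].

Schleimer, Hesse, Contreras and Schreiber [3] added a third entry to this list. Near a saddle-homoclinic orbit (HOM) bifurcation, rest and spiking coexist, and they approximated the ISI density by

$$p_{\rm isi}=(1-\varpi)\,p_{\rm lc}+\varpi\,p_{\rm lc}*p_{\rm e}.\tag{1}$$

Here $p_{\rm lc}$ is inverse Gaussian with mean $\tau_{\rm lc}$ and coefficient of variation $c$, $p_{\rm e}$ is exponential with mean $\tau_{\rm e}$, and $0<\varpi<1$ is the splitting probability. They also asked whether this density is specific to bistability. The present article turns this into an inverse problem: is there a neuron for which Eq. (1) is exact, and what is its phase portrait?

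Earlier work gives little reason to expect a unique answer. Different diffusions can share a passage-time law [4,5], and the structure theory of such laws allows very general, even singular, coefficients [6]. On a bounded interval, Bal and Chou [7] recovered the drift from one passage-time law, but needed to know it on half of the domain. Other identification results fix a parametric model [8], or use data that are resolved in space [9,10]. Below, no value of the drift is assumed known, nor is the distance from reset to threshold.

Sec. II introduces the model class, which is one-dimensional and has additive white noise. Sec. III A constructs a neuron with the density (1). Sec. III B shows that it is the only one whose drift is monotone at sufficiently negative voltages, and Sec. III C derives its phase portrait. Sec. III D shows that uniqueness fails without monotonicity. Sec. IV gives a moment test for the resting state that needs neither monotonicity nor Eq. (1).

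## II. Integrate-and-fire neuron with arbitrary drift

After a choice of origin and unit of voltage, a neuron with additive white noise obeys

$$\dot x=f(x)+\sqrt2\,\xi(t),\qquad x<L.\tag{2}$$

On reaching the threshold $L\in(0,\infty)$, it spikes and is immediately reset to $0$. The drift $f$ is any $C^1$ function on $(-\infty,L]$, with potential $U(x)=-\int_0^xf$. The threshold is required to be reached almost surely, which means $\int_{-\infty}^0e^{U}=\infty$. Such a pair $(f,L)$ is called a *neuron*.

A neuron is *bistable* if $f>0$ on $[0,L]$, so that the noise-free system has a limit cycle, and if $f$ also has an asymptotically stable zero. The HOM bifurcation occurs when an unstable zero crosses the reset.

A neuron has a *monotone tail* if $f$ is monotone on some half-line $(-\infty,x_0]$. This includes the perfect, leaky, quadratic and exponential models. It places no restriction on the drift in any bounded voltage range.

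Let $T$ be the time to threshold and $\psi(x)=\mathbb E_xe^{-sT}$ for $s>0$. The function $\psi$ is increasing and solves $\psi''+f\psi'=s\psi$. Conversely, by optional stopping, any bounded nonzero solution gives the Laplace transform of the ISI density as $P(s)=\psi(0)/\psi(L)$. With $\phi=e^{-U/2}$, the function $y=\phi\psi$ solves

$$y''=(Q+s)\,y,\qquad Q=\frac{\phi''}{\phi}=\frac{f'}2+\frac{f^2}4 .\tag{3}$$

## III. Interspike interval

In this section time is measured in units of $2c^2\tau_{\rm lc}$, and voltage is rescaled so that Eq. (2) keeps its form. Put

$$\varepsilon=\frac{2c^2\tau_{\rm lc}}{\tau_{\rm e}},\qquad \beta=\frac{\varepsilon}{1-\varpi},\qquad \ell=c^{-2},\qquad k=\sqrt{1+s}.$$

The Laplace transform of Eq. (1) is then

$$P(s)=(1-\varpi)\,\frac{s+\beta}{s+\varepsilon}\,e^{\ell(1-k)}.\tag{4}$$

If $\beta\le1$, define $a=\sqrt{1-\varepsilon}$, $b=\sqrt{1-\beta}$, $\Delta=a^2-b^2>0$, and

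$$u=\frac{\sinh ax}{a},\qquad v=\frac{\sinh b(\ell-x)}{b},\qquad W=u'v-uv'.$$

For $b=0$, all expressions are understood as limits.

**Theorem 1.** *A neuron with a monotone tail and ISI density (1) exists if and only if $\beta\le1$, that is,*

$$(1-\varpi)\,\tau_{\rm e}\ \ge\ 2c^2\tau_{\rm lc}.\tag{5}$$

*It is then unique. Its threshold is $L=\ell$, and its drift is*

$$f(x)=2+2\,\frac{d}{dx}\ln\Big(\varepsilon+\Delta\,\frac{v\,(u'-u)}{W}\Big).\tag{6}$$

**Theorem 2.** *Assume Eq. (5). The neuron (6) has at most two fixpoints.*

*(i) If $\varepsilon\le1/4$, it has a stable fixpoint, and it is bistable if and only if*

$$\varpi<\min\Big\{\frac23,\ \frac1{1+b\coth b\ell}\Big\}.\tag{7}$$

*(ii) If $\varepsilon\ge(1+c^4)^2/4$, it is not bistable.*

Since $b\coth b\ell<\coth\ell$, the two theorems have a simple consequence. A neuron with a monotone tail and the density (1) must be bistable whenever

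$$\tau_{\rm e}\ge8c^2\tau_{\rm lc}\qquad\text{and}\qquad\varpi\le\tfrac12\big(1-e^{-2/c^2}\big).\tag{8}$$

Apart from the exponentially small correction, this covers the regime of Ref. [3], where escape is slow and $\varpi\le1/2$.

### A. Construction of the drift

Assume $\beta\le1$ and set $L=\ell$. The derivative $W'=\Delta uv$ has the sign of $x$ for $x<L$. Hence $W\ge W(0)=v(0)>0$ on $(-\infty,L]$.

By the Darboux–Crum theorem [11], the quotient of Wronskians $y_k=\mathrm{Wr}(u,v,e^{kx})/\mathrm{Wr}(u,v)$ solves

$$y_k''=\big(k^2-2(\ln W)''\big)\,y_k$$

for every complex $k$. This is Eq. (3) with $Q=1-2(\ln W)''$. Expanding the determinant gives

$$y_k=e^{kx}g_k,\qquad g_k=k^2-a^2+\Delta\,\frac{v\,(u'-ku)}{W}.$$

The function $u$ was chosen to vanish at the reset, and $v$ at the threshold. As a result,

$$g_k(0)=k^2-b^2=s+\beta,\qquad g_k(L)=k^2-a^2=s+\varepsilon.\tag{9}$$

These are the two linear factors in Eq. (4).

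Write $A=u'/u=a\coth ax$ and $B=-v'/v=b\coth b(L-x)$, so that

$$g_k=k^2-a^2+\Delta\,\frac{A-k}{A+B}.$$

As $x\to-\infty$, one has $A\to-a$, $B\to b$ and $A',B'\to0$. Therefore

$$g_k\to(k+a)(k+b),\qquad g_k'\to0.\tag{10}$$

Next, $g_1$ is positive. For $x\le0$ this follows from $u'-u>0$, and $g_1(L)=\varepsilon$. For $0<x<L$, the inequalities $A>a$ and $B>b$ give

$$g_1>1-a^2-\Delta\,\frac{1-a}{a+b}=(1-a)(1+b)>0.$$

Thus $f=2y_1'/y_1$, which is Eq. (6), is smooth and tends to $2$ at $-\infty$. In particular, the threshold is reached almost surely. The derivative $f'$ is a quotient of finite sums of real exponentials with polynomial coefficients. It changes sign only finitely often, so the tail is monotone.

For $s>0$, the function $\psi=y_k/y_1$ solves $\psi''+f\psi'=s\psi$, and it is bounded by Eq. (10). Using Eq. (9),

$$\frac{\psi(0)}{\psi(L)}=\frac{s+\beta}{\beta}\,\frac{\varepsilon}{s+\varepsilon}\,e^{L(1-k)}.$$

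This is Eq. (4), which proves the existence statement of Theorem 1.

### B. Uniqueness of the drift

Let $(f,L)$ now be any neuron with a monotone tail and transform (4). The argument splits a sum of two Weyl functions according to its poles, an idea taken from the inverse problem with three spectra [12,13]. Here the spectrum between reset and threshold is not given. It is first extracted from the branch cut of $P$.

Let $\mathcal L_-$ and $\mathcal L_+$ be the operators $-d^2/dx^2+Q$ on $(-\infty,0)$ and $(0,L)$, with Dirichlet conditions at the finite endpoints. Let $C(s)$ and $S(s)$ be the values at $L$ of the solutions of Eq. (3) with $(y,y')(0)=(1,0)$ and $(0,1)$. The Weyl functions of the two operators are

$$m_-=\frac{y'(0)}{y(0)}\quad\text{with }y=\phi\psi,\qquad m_+=\frac CS .$$

Their standard properties (W1)–(W4) are listed in Appendix A.

The ratio $y(L)/y(0)$ equals both $C+m_-S$ and $\phi(L)/P$. Hence

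$$M:=m_++m_-=\frac{\phi(L)\,e^{-\ell}}{1-\varpi}\;\frac{s+\varepsilon}{s+\beta}\;\frac{e^{k\ell}}{S(s)}.\tag{11}$$

By analytic continuation, this holds on $\mathbb C\setminus(-\infty,0]$.

*Step 1: no embedded eigenvalues.* On the upper side of the half-line $s=-1-\omega^2$, $\omega>0$, one has $k=i\omega$. The boundary values of $M$ are therefore nonreal outside a discrete set, while those of $m_+$ are real. By (W1), the essential spectrum of $\mathcal L_-$ contains $[1,\infty)$. Appendix B then shows that $\mathcal L_-$ has no eigenvalue in $(1,\infty)$. This is the only use of the monotone tail.

*Step 2: necessity of Eq. (5).* Suppose $\beta>1$. Since $\varepsilon\ne\beta$, the right side of Eq. (11), continued across the cut, has a pole at $s=-\beta$. By (W1) the pole is simple, so $S(-\beta)\neq0$ and $m_+$ is regular there. The pole thus belongs to $m_-$, and $\beta$ is an eigenvalue of $\mathcal L_-$. This contradicts Step 1. Hence $\beta\le1$.

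*Step 3: recovery of $L$ and $M$.* For $s=-1-\omega^2$, the factor $(s+\varepsilon)/(s+\beta)$ is now positive. The inequality $\operatorname{Im}M\ge0$ becomes

$$S(-1-\omega^2)\,\sin\omega\ell\ \ge\ 0\qquad(\omega>0).$$

Both factors have only simple zeros, so their zeros coincide. If $S$ has $j$ further zeros in $[-1,\infty)$, the eigenvalues of $\mathcal L_+$ satisfy

$$\lambda_{n+j}=1+(n\pi/\ell)^2,\qquad n\ge1.$$

Comparison with the asymptotics in (W3) gives first $L=\ell$ and then $j=0$. By Hadamard's factorisation theorem, $S$ is a constant multiple of $\sinh(kL)/k$, and (W3) shows that the constant is one. Finally, (W2) fixes the remaining constant in Eq. (11) to be $\phi(L)=(1-\varpi)e^{L}$.

*Step 4: recovery of $f$.* Let $m_\pm^*$ be the Weyl functions of the neuron of Sec. III A. Step 3 applies to both neurons, so

$$m_+-m_+^*=m_-^*-m_- .$$

The left side is meromorphic, with at most simple poles at the points $-\lambda_n<-1$. By Step 1 and (W1), applied to the right side, all residues vanish. Thus $m_+$ and $m_+^*$ have the same measure in their Herglotz representations. They differ by an affine function, which is zero by (W2).

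It follows that $m_\pm=m_\pm^*$, and by (W4) both neurons have the same $Q$. Their functions $\phi$ solve $\phi''=Q\phi$ and agree at $0$ and $L$. Since $S(0)\neq0$, they agree everywhere, and so do the drifts $f=2\phi'/\phi$. This completes the proof of Theorem 1. ∎

### C. Fixpoints and limit cycle

Consider again the drift (6), and put $h=v^2-u^2$. The relations $u'^2=1+a^2u^2$ and $v'^2=1+b^2v^2$ give the pair of identities

$$WW''-W'^2=\Delta h,\qquad hh''-h'^2=-4W^2.$$

In particular, $Q=1-2\Delta h/W^2$.

The ratio $u/v$ has derivative $W/v^2$ and increases from $-\infty$ to $+\infty$. Hence $\{h>0\}=\{|u/v|<1\}$ is a bounded interval. On this interval,

$$\Big(\ln\frac h{W^2}\Big)''=-\frac{4W^2}{h^2}-\frac{2\Delta h}{W^2}<0 .$$

Consequently $\{Q\le0\}$ is empty or a compact interval, with $Q<0$ in its interior.

Now $\phi''=Q\phi$ and $\phi'(-\infty)=0$. So $\phi'$ first increases, then possibly decreases, and then increases again, each time strictly. It follows that $f$ has at most two zeros, and that

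$$\mathcal I=\{x\le L: f(x)\le0\}$$

is empty or a compact interval. If $f$ is negative somewhere, the left end of $\mathcal I$ is an asymptotically stable fixpoint.

To locate $\mathcal I$, define for $x<L$

$$z=\big(\ln(W/v)\big)'=B+\frac{\Delta uv}{W},\qquad \delta=B'=B^2-b^2=v^{-2}.$$

Then $\delta'=2B\delta$ and $g_1=(1+B)(1-z)+\delta$. The function $w=W/v=u'+Bu$ satisfies $w''=(a^2+2\delta)w$, so $z'=a^2+2\delta-z^2$. Substitution yields

$$\tfrac12\,g_1f=g_1+g_1'=(1+B)(z^2-z+\varepsilon)-\delta z .\tag{12}$$

The function $z$ tends to $-a$ at $-\infty$ and to $+\infty$ at $L$. At the reset it equals $B_0=b\coth bL$, and Eq. (12) reduces to

$$f(0)=2\big[1-\varpi(1+B_0)\big].\tag{13}$$

*Proof of (i).* For $\varepsilon\le1/4$, Eq. (12) shows that $f<0$ wherever $z=1/2$. Such a point exists, so there is a stable fixpoint.

Suppose Eq. (7) holds. Then $\beta<3/4$, so $B_0>b>1/2$, and $z=1/2$ at some $x<0$. Also $f(0)>0$ by Eq. (13). The interval $\mathcal I$ thus lies to the left of the reset, and the neuron is bistable.

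Conversely, bistability requires $z\ne1/2$ on $[0,L)$, and hence $B_0>1/2$. Together with $f(0)>0$, this gives $\varpi<1/(1+B_0)<2/3$.

*Proof of (ii).* For $x\le0$ one has $v\ge L$, so $\delta\le c^4\le2\sqrt\varepsilon-1$. If $z\le0$, the right side of Eq. (12) is positive. If $z>0$, it is positive because $B>0$ and

$$z^2-z+\varepsilon\ge(2\sqrt\varepsilon-1)z\ge\delta z .$$

There is thus no fixpoint below the reset, which rules out bistability. ∎

No closed criterion is given here for the window between cases (i) and (ii). This window closes in the limit of regular intraburst firing, $c\to0$. In that limit $B_0\to b$. With $r=(1-\varpi)/\varpi$, Eq. (7) becomes $r>1/2$ and $r(1-r)<\varepsilon$. The bistable region therefore tends to

$$\varepsilon<\frac14,\qquad \varpi<\frac{2}{3+\sqrt{1-4\varepsilon}} .\tag{14}$$

On the first boundary the two fixpoints merge. On the second the unstable fixpoint crosses the reset. The boundaries meet in a saddle-node loop point at $(\varpi,\varepsilon)=(2/3,1/4)$. The bistable wedge of Ref. [3] thus reappears in the parameter plane of the ISI density itself.

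### D. Oscillating tails can remove the limit cycle

**Proposition 3.** *Assume Eq. (5). There is a neuron with ISI density (1) whose drift is smooth, differs from Eq. (6) by $O(1/|x|)$ as $x\to-\infty$, and is negative at the threshold. Without noise, this neuron never spikes.*

*Proof.* The construction inserts an embedded eigenvalue by double commutation [14]. Start from the neuron of Sec. III A, and put

$$\lambda=1+(\pi/L)^2,\qquad \chi=\operatorname{Im}y_{i\pi/L}.$$

Then $\chi''=(Q-\lambda)\chi$, and $\chi(0)=\chi(L)=0$ by Eq. (9). By Eq. (10), $\chi$ is asymptotic to a nonzero sinusoid, and $\chi'$ is bounded. For $\gamma>0$, the function $G=\gamma+\int_x^L\chi^2$ is therefore positive and grows linearly at $-\infty$.

If $y$ solves Eq. (3) with $s\ge0$, differentiation shows that

$$\tilde y=y+\frac{\chi\,(\chi y'-\chi'y)}{(s+\lambda)\,G}$$

solves the same equation with $Q$ replaced by $Q-2(\ln G)''$. Moreover, $\tilde y=y$ at both reset and threshold.

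For $y=\phi$ and $s=0$, write $\eta=\chi'-f\chi/2$. Then

$$\tilde\phi=\phi\,\frac NG,\qquad N=G-\frac{\chi\eta}\lambda,\qquad N'=-\frac{\eta^2}\lambda .$$

Hence $N\ge N(L)=\gamma>0$, and $N/G\to1$ at $-\infty$. The drift

$$\tilde f=\frac{2\tilde\phi'}{\tilde\phi}=f+\frac{2\chi^2}{G}-\frac{2\eta^2}{\lambda N}$$

is smooth and equals $f+O(1/|x|)$.

For $s>0$, the ratio $\tilde y_k/\tilde\phi$ is bounded by Eq. (10), and it has the same values at $0$ and $L$ as $y_k/\phi$. The ISI density is therefore unchanged. Finally,

$$\tilde f(L)=f(L)-\frac{2\chi'(L)^2}{\lambda\gamma},$$

which is negative for small $\gamma$ because $\chi'(L)\ne0$. ∎

## IV. Moments and barrier estimates

The preceding results use the full density, which recordings provide only approximately. Can part of the phase portrait be established from a few moments? Let $\kappa_n$ denote the ISI cumulants, and put

$$\alpha_{\rm s}=\frac{\kappa_1\kappa_3}{3\kappa_2^2},\qquad H=\sup_{x\le x'\le L}\big(U(x')-U(x)\big).$$

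The quantity $\alpha_{\rm s}$ is the rescaled skewness of Ref. [15], the skewness divided by three times the coefficient of variation. It equals $1$ for the inverse Gaussian and $2/3$ for the exponential. The quantity $H$ is the highest barrier against depolarisation, in units of the noise intensity.

Diffusion passage times have completely monotone Lévy densities [16], which implies $\alpha_{\rm s}\ge1/2$. The next result shows that coming close to this value requires a deep well.

**Theorem 4.** *Every neuron of Sec. II whose ISI has a finite third moment satisfies*

$$\alpha_{\rm s}\ \ge\ \frac12+\frac1{10}\,e^{-4H/3}.\tag{15}$$

*In particular, if $\alpha_{\rm s}<3/5$, the potential has a local minimum below threshold, and*

$$H\ \ge\ \frac34\,\ln\frac1{10\alpha_{\rm s}-5}.\tag{16}$$

*The constant $3/5$ is optimal. For every finite $H\geq0$, some neuron with barrier $H$ has $\alpha_{\rm s}<\frac12+\frac16e^{-4H/3}$, and so attains Eq. (16) to within $\frac34\ln\frac53<0.39$.*

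*Proof.* The function $e^{-U}\psi'$ is nonnegative and has derivative $se^{-U}\psi$. Its limit at $-\infty$ is zero, because $\psi$ is bounded and $e^U$ is not integrable. Therefore

$$F(x):=\frac{e^{-U}\psi'}{s\psi}=\int_{-\infty}^xe^{-U(x')}\,\frac{\psi(x')}{\psi(x)}\,dx',\qquad -\ln P=s\int_0^Le^UF .$$

The ratio under the integral is the Laplace transform of a passage time. As $s\downarrow0$, the function $F$ thus increases to $A_1=\int_{-\infty}^xe^{-U}$, which is finite because $\kappa_1$ is.

Integrating the equation $F'=e^{-U}-se^UF^2$ gives, in turn,

$$F_2:=\frac{A_1-F}s=\int_{-\infty}^xe^UF^2\ \uparrow\ A_2:=\int_{-\infty}^xe^UA_1^2,$$

$$\frac{A_2-F_2}s=\int_{-\infty}^xe^U(A_1+F)F_2\ \uparrow\ A_3:=2\int_{-\infty}^xe^UA_1A_2 .$$

By monotone convergence, each $A_n$ is finite and

$$\kappa_n=n!\int_0^Le^UA_n,\qquad n=1,2,3.\tag{17}$$

Since $A_3'=(A_2^2)'/A_1$, Fubini's theorem gives

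$$A_3=\frac{A_2^2}{A_1}+\int_{-\infty}^x\frac{A_2^2A_1'}{A_1^2}.$$

Fix $x$, and for $x'\le x$ put $r=A_1(x')/A_1(x)$ and $Y(r)=A_2(x')/A_2(x)$. The last identity becomes

$$\frac{A_1A_3}{A_2^2}(x)=1+J,\qquad J=\int_0^1\frac{Y(r)^2}{r^2}\,dr .\tag{18}$$

As a function of $r^3$, $Y$ has slope proportional to $e^{2U(x')}$. A later slope therefore exceeds an earlier one by at most the factor $K=e^{2H}$. Appendix C shows that this forces $J\ge K^{-2/3}/5$. For $H=\infty$ that bound is trivial. The Cauchy–Schwarz inequality now yields

$$2\alpha_{\rm s}=\frac{\int_0^Le^UA_1\ \int_0^Le^UA_3}{\big(\int_0^Le^UA_2\big)^2}\ \ge\ 1+\frac15K^{-2/3},$$

which is Eq. (15).

If $\alpha_{\rm s}<3/5$, then $H>0$, so $f$ is negative somewhere. Since $e^{-U}$ is integrable, $f$ is positive somewhere further left. The potential has a local minimum between these points. The optimality statements are proved at the end of Appendix C. ∎

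For the mixture (1), the escape adds $(n-1)!\,\tau_{\rm e}^n\,[1-(1-\varpi)^n]$ to the $n$th cumulant of $p_{\rm lc}$. As $\tau_{\rm e}\to\infty$ with the other parameters fixed,

$$\alpha_{\rm s}\to\frac12+\frac{\varpi^2}{6(2-\varpi)^2}.$$

For $\varpi\le1/2$ this limit is at most $14/27<3/5$. Homoclinic statistics with sufficiently slow escape thus certify a resting state, and so does every ISI density whose first three moments are close enough to theirs.

## V. Discussion

Does the density of Ref. [3] imply bistability? Within the model class (2) and the range (8), it does if the drift has a monotone tail. The density then determines the whole drift and the threshold, up to the origin and unit of voltage. Without a condition on the tail, the limit cycle cannot be inferred. Evidence for the resting state is more robust, since the inequality $\alpha_{\rm s}<3/5$ suffices.

Equation (6) also supplies a bistable model whose ISI transform is elementary at finite noise. The quadratic integrate-and-fire neuron with a reset above its unstable fixpoint was suggested in Ref. [3] as a simplified model with these statistics. By Theorem 1, with any finite threshold it can reproduce them only approximately.

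The construction also bears on the shape of the density. In Ref. [3], the mixture was shown to be unimodal for sufficiently large $\tau_{\rm e}$. Passage times of one-dimensional diffusions between two points are always unimodal [17], so Eq. (5) is an explicit sufficient condition.

Related moment tests are known in other settings. Broad transition-path time distributions rule out one-dimensional diffusion [18], and superquadratic growth of the mean passage time with distance implies potential wells [10]. Theorem 4 uses only the intervals from one recording at constant input. It requires no knowledge of the noise intensity or of a Kramers prefactor. An unknown constant refractory period increases $\kappa_1$ alone, so the bound remains valid in its presence.

Two limitations remain. All conclusions presuppose one-dimensional dynamics with additive white noise, and they do not exclude other mechanisms in neurons with adaptation or coloured noise. In addition, the uniqueness proof relies on analytic continuation and gives no error bound for a drift fitted to finite data.

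## Appendix A: Weyl functions

For smooth, compactly supported real $y$,

$$\int\big(y'^2+Qy^2\big)=\int\big(y'-fy/2\big)^2\ge0 .\tag{A1}$$

The function $\zeta=\phi\,(1+\int_x^0\phi^{-2})$ solves $\zeta''=Q\zeta$ and has $\int_{-\infty}^0\zeta^{-2}\le1$. By Cauchy–Schwarz it is not square integrable, so $-\infty$ is a limit-point endpoint. The operators $\mathcal L_\pm$ are thus self-adjoint and nonnegative.

For $s>0$, one has $(\phi^2\psi\psi')'=\phi^2\psi'^2+s\phi^2\psi^2$ and $\psi\psi'\ge0$. Integration shows that $y=\phi\psi$ is square integrable. It is therefore the Weyl solution, as used in Sec. III B.

The following facts are classical [19–21]. The usual spectral parameter is $-s$.

**(W1)** The functions $m_\pm$ are analytic off $(-\infty,0]$ and map the upper half-plane into itself. They are meromorphic and real near every real $s_0$ for which $-s_0$ is outside the essential spectrum of $\mathcal L_\pm$. For every real $s_0$, the limit of $it\,m_\pm(s_0+it)$ as $t\downarrow0$ exists and is finite. It is nonzero exactly when $-s_0$ is an eigenvalue of $\mathcal L_\pm$.

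**(W2)** As $s\to i\infty$, $m_\pm(s)=\sqrt s+o(1)$.

**(W3)** The function $S$ is entire of order $1/2$, with $S(s)\sim e^{L\sqrt s}/(2\sqrt s)$ as $s\to i\infty$. Its zeros are simple and lie at $-\lambda_n$, where $\lambda_n=(n\pi/L)^2+O(1)$, $n\ge1$, are the eigenvalues of $\mathcal L_+$.

**(W4)** The function $m_-$ determines $Q$ on $(-\infty,0)$, and $m_+$ determines $Q$ on $(0,L)$ (Borg–Marchenko theorem).

## Appendix B: A monotone tail excludes embedded eigenvalues

Suppose that $f$ has a monotone tail and that $1$ lies in the essential spectrum of $\mathcal L_-$. The claim is that no $\lambda>1$ is an eigenvalue. The proof adapts the classical energy argument for coefficients of bounded variation [22].

Let $\mu\in[0,\infty]$ be the limit of $|f|$ at $-\infty$. If $0<\mu'<\mu$ and a test function $y$ is supported far enough to the left, then

$$\|y'-fy/2\|\,\|y\|\ \ge\ \Big|\int(y'-fy/2)\,y\Big|\ \ge\ \frac{\mu'}2\|y\|^2 .$$

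The essential spectrum is unchanged by removing a bounded interval. By Eq. (A1), it therefore lies in $[\mu'^2/4,\infty)$. Hence $\mu\le2$, and monotonicity makes $f'$ integrable.

Let $y\not\equiv0$ be a real solution of $y''=(Q-\lambda)y$ with $\lambda>1$. Put $\eta=y'-fy/2$ and $E=y'^2+(\lambda-f^2/4)y^2$. Then

$$E'=f'y\eta,\qquad (y\eta)'=\eta^2-\lambda y^2 .$$

Far to the left, $E$ is comparable to $y^2+\eta^2$, so $|E'|\le\text{const}\cdot|f'|E$. Thus $E$ has a finite positive limit, and $y\eta$ is bounded. If $y$ were square integrable, the second identity would make $\eta$ square integrable as well. Then $E$ would be integrable, which is a contradiction.

## Appendix C: The integral inequality

Let $\sigma$ be positive and continuous on $(0,1]$, with $\int_0^1\sigma=1$ and $\sigma(t')\le K\sigma(t)$ for $t\le t'$. Put $Y(r)=\int_0^{r^3}\sigma$. The claim is that the integral $J$ in Eq. (18) is at least $K^{-2/3}/5$.

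*Reduction to a step.* Let $\sigma_*(t)=\inf_{(0,t]}\sigma$. The continuous function $\sigma_*(t)\,[t+K(1-t)]$ is at most $1$ at $t=1$. Its limit at $0$ is at least $\sup\sigma$, which exceeds $1$ unless $\sigma\equiv1$. In either case it equals $1$ at some $t_0\in(0,1]$.

Let $\sigma_0$ equal $\sigma_*(t_0)$ before $t_0$ and $K\sigma_*(t_0)$ after $t_0$. It has integral one, lies below $\sigma$ before $t_0$, and lies above $\sigma$ afterwards. Replacing $\sigma$ by $\sigma_0$ can therefore only decrease $Y$ and $J$.

With $R=t_0^{-1/3}$ and $Z(\rho)=1+K(\rho^3-1)$, the resulting value is

$$J_0=\frac{R}{Z(R)^2}\Big(\frac15+\int_1^R\frac{Z(\rho)^2}{\rho^2}\,d\rho\Big).\tag{C1}$$

*Estimate for a step.* If $K=1$, then $J_0=1/5$. Otherwise put $\nu=K^{1/3}>1$. It must be shown that

$$\Phi(R)=\frac15+\int_1^R\frac{Z^2}{\rho^2}\,d\rho-\frac{Z(R)^2}{5\nu^2R}\ \ge\ 0\qquad(R\ge1).$$

One has $\Phi(1)=(1-\nu^{-2})/5$ and

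$$\Phi'(R)=(1-\nu^{-2})\,\frac{Z\,(Z-Z_*)}{R^2},\qquad Z_*=\frac65\Big(\nu+\frac1{\nu+1}\Big)\in\Big(1,\frac{6\nu+3}5\Big].$$

The minimum of $\Phi$ is attained where $Z=Z_*$. Using $dZ=3\nu^3R^2\,dR$ and $R\ge1$,

$$\frac{\min\Phi}{1-\nu^{-2}}\ \ge\ \frac15-\frac1{3\nu^3}\int_1^{Z_*}Z(Z_*-Z)\,dZ\ =\ \frac15-\frac{(Z_*-1)^2(Z_*+2)}{18\nu^3}.$$

The right side is positive, because $Z_*\le(6\nu+3)/5$ and

$$450\nu^3-(6\nu-2)^2(6\nu+13)=162\nu(\nu-1)^2+72\nu^3+126\nu-52>0 .$$

This proves the claim.

*Optimality in Theorem 4.* Consider a potential made of a reflecting wall, a plateau $U=0$ of length $1$, and a plateau $U=H$ of length $e^H(R-1)$ that ends at the reset. An additive constant in $U$ is irrelevant. At the reset, this potential gives $J=J_0$.

Replace the wall by a steep linear slope, and smooth the corners and the step without changing $H$. The values of $A_1,A_2,A_3$ at the reset change arbitrarily little. Letting $L\downarrow0$ in Eq. (17) then yields neurons with barrier $H$ and $\alpha_{\rm s}$ arbitrarily close to $(1+J_0)/2$.

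For $H=0$ this value is $3/5$. In that case the approximating potentials can be taken strictly decreasing, so that they have no local minimum below threshold.

For general $H$, choose $R$ such that $Z(R)=\nu$. Then $R^3=1+(\nu-1)/\nu^3\le31/27$, and the integral in Eq. (C1) is at most $(3\nu^3)^{-1}\int_1^\nu Z^2dZ<1/9$. Hence

$$J_0\le\Big(\frac{31}{27}\Big)^{1/3}\frac{14}{45}\,\nu^{-2}<\frac13\,e^{-4H/3},$$

as required.
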